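# Personalising Beyond the Local Sample Size: A Sharp Horizon for Mixed-Effects Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects methods for personalised federated learning, such as `FedPop`, fit a population model to $b$ clients holding $n$ samples each, and then let every client predict from its local posterior. The training objective only scores predictions made from fewer than $n$ samples, so this last step is an extrapolation. We determine how far it can be trusted.

Suppose that the model is well specified and has entropy $b^{o(1)}$, that random effects are independent of inputs, that each label is pure noise with probability at least $c\in(0,1)$, and that $\log n\ll\log b\ll n$. The architecture and the prior are otherwise arbitrary. For clients with up to $n+\tau\sqrt{cn\log b/(1-c)}$ samples, a maximiser of the marginal likelihood recovers the Bayes predictive distribution within total variation $b^{-\alpha(\tau)/2+o(1)}$. The exponent $\alpha$ is explicit, equals $1$ at $\tau=0$ and reaches $0$ at $\tau=2/\pi$. If the number of classes tends to infinity, however slowly, no method has a better worst-case exponent. For binary labels the noise assumption can be dropped, and the admissible number of extra samples is then of order $\log b$.

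## 1 Introduction

Personalised federated learning (FL) serves clients whose data sets are too small to be useful on their own. Kotelevskii et al. (2022) proposed to treat it as a population problem. Their method, `FedPop`, combines a shared parameter with a random effect for each client. The server learns the shared parameter and the prior of the random effects by marginal likelihood. Each client then obtains predictions and their uncertainty from its local posterior. The accompanying theory concerns the optimisation of the objective, and leaves open whether these predictions are right.

The difficulty persists with infinitely many clients. The marginal log-likelihood of $n$ labels is the sum of the predictive log-scores after $0,1,\dots,n-1$ samples. A client who uses all $n$ of its samples relies on the joint law of $n+1$ labels, which is never observed. Robbins (1956) already noted that the Bayes rule for a population of coins is not identified for this reason. In general the failure can be complete: two populations can have the same law on $n$ samples and almost disjoint laws on $n+1$. Moreover, clients keep collecting data after training. We therefore ask:

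*Up to which local sample size can Bayes-optimal personalisation be learnt from $b$ clients with $n$ samples each?*

**Proposed Approach.** We compare two arbitrary populations, and bound the distance between their laws on $N>n$ samples by the distance between their laws on $n$ samples. Under label noise, this reduces to a one-dimensional extremal problem, whatever the dimension of the inputs and of the random effects. We solve that problem by complex analysis. We then realise its solution with actual populations of classifiers, which shows that the reduction loses nothing in the exponent.

**Benefits.** The comparison inequalities need no linearity, convexity, task diversity or identifiability. They control the whole predictive distribution, hence both accuracy and coverage. They also show that the `FedPop` objective attains the optimal exponent as it stands, without being told the target size $N$.

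**Outline and Contributions.** Section 2 sets up the problem and the reduction. Section 3 contains three contributions.

1. Under the assumptions listed in the abstract, we prove the rate $b^{-\alpha(\tau)/2+o(1)}$ (Theorems 1 and 2), and its optimality for a growing number of classes (Theorem 3).
2. For binary labels, we show that the number of extra samples that can be handled is of order $\sqrt{n\log b}$ with noise and $\log b$ without (Theorems 2 and 4, Proposition 5).
3. Given unlabelled inputs and a known noise law, we evaluate any personalisation rule beyond the training size with no model at all (Corollary 6).

Section 4 discusses earlier work. All proofs are in the supplement.

## 2 Proposed Approach

**Problem Formulation.** A client draws an input law $q$ from a fixed unknown distribution and, independently, a random effect $z\sim p(\cdot\mid\beta)$. Its inputs $x_1,x_2,\dots$ are i.i.d. from $q$. Its labels are conditionally independent, with densities $p(y\mid x_i,\phi,z)$ with respect to a fixed $\sigma$-finite measure. All spaces are standard Borel. Write $\theta=(\phi,\beta)\in\Theta$, let $P_\theta^k$ be the law of the first $k$ samples $\mathrm D_k$, and set
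$$\Delta_k(\theta,\theta')=\|P_\theta^k-P_{\theta'}^k\|_{\rm TV},\qquad \|P-P'\|_{\rm TV}=\sup_E|P(E)-P'(E)|.$$

Let $r_{\theta,k}(\cdot\mid \mathrm D_k,x)$ be the posterior predictive law of the next label. For a family of predictors $r=(r_k)$, we consider the risk
$$R_N(r,\theta^\star)=\max_{0\le k<N}\ \mathbb E\,\big\|r_k(\cdot\mid \mathrm D_k,x_{k+1})-r_{\theta^\star,k}(\cdot\mid \mathrm D_k,x_{k+1})\big\|_{\rm TV},$$
where the expectation is over a fresh client drawn under $\theta^\star$. For any loss with values in $[0,1]$, decisions based on $r$ are within $2R_N$ of the Bayes risk. Prediction sets built from $r$ lose at most $R_N$ in average coverage. A client of the same size as the training clients corresponds to $N=n+1$.

**An Obstruction.** Let the inputs be uniform on a large prime field. Let the labels be the values of a random polynomial of degree $n$, with leading coefficient $+1$ under $\theta$ and $-1$ under $\theta'$. This is the secret-sharing scheme of Shamir (1979). It has $\Delta_n=0$, while $\Delta_{n+1}\to1$ as the field grows. Some restriction on the labels is therefore necessary.

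**Reduction to One Dimension.** Suppose that each label is replaced by noise with probability $c$, and put $\bar c=1-c$. A data set of size $k\le N$ can be padded to size $N$ with noise labels. The result differs from a genuine data set of size $N$ only through the number of informative labels, which has law $\mathrm{Bin}(k,\bar c)$. For $a\in[-1,1]^{N+1}$, extended by $a_m=0$ for $m>N$, define
$$F_a(k)=\sum_{m=0}^k\binom km\bar c^{\,m}c^{k-m}a_m,\qquad \Omega(\varepsilon)=\max\Big\{|F_a(N)|:\ \max_{0\le k\le n}|F_a(k)|\le\varepsilon\Big\}.\tag{1}$$
The modulus $\Omega$ is the value of a linear programme that depends only on $n,N,c$ and $\varepsilon$.

## 3 Theoretical Guarantees

The server has access to $b$ independent clients with data sets $\mathrm D_n^{(1)},\dots,\mathrm D_n^{(b)}$. We write $p_\theta(\mathrm D_n)$ for the marginal density of the $n$ labels given the inputs.

**H1.** *The data are drawn under some $\theta^\star\in\Theta$. For some $\mathcal E\ge1$, there are at most $e^{\mathcal E}$ functions $u$, each with $\mathbb E_x\int u\,\mathrm dy\le1+b^{-2}$, such that every $p_\theta$ is bounded above by one of them.*

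This is a bracketing entropy condition. If $\Theta$ lies in a ball of radius $R$ in $\mathbb R^{d_\Theta}$ and $\log p_\theta$ is uniformly $\Lambda$-Lipschitz in $\theta$, it holds with $\mathcal E=O(d_\Theta\log(2+bR\Lambda))$. We denote by $\hat\theta$ any estimator whose objective $\sum_i\log p_{\hat\theta}(\mathrm D^{(i)}_n)$ is within $\mathcal E$ of the supremum.

**H2.** *There are $c\in(0,1)$ and a conditional probability density $\nu$ such that $p(y\mid x,\phi,z)\ge c\,\nu(y\mid x)$ for all $y,x,\phi,z$.*

This covers random label corruption, softmax heads with bounded logits, and Gaussian regression with bounded means and fixed variance.

**H3.** *As $b\to\infty$, $\log n=o(\log b)$, $\log b=o(n)$ and $\log\mathcal E=o(\log b)$.*

For instance, one may take $n=\lceil(\log b)^2\rceil$. The constant $c$ is fixed in all asymptotic statements.

**The Exponent.** For $\xi>0$ and $\tau\ge0$, let
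$$\Psi(\xi)=1-\frac2\pi\Big[(1+\xi^2)\arctan\frac1\xi-\xi\Big],\qquad \alpha(\tau)=\sup_{\xi>0}\{\Psi(\xi)-2\tau\xi\}.\tag{2}$$
The function $\alpha$ is continuous, decreases on $[0,2/\pi]$ and vanishes afterwards.

| $\tau$ | 0 | 0.022 | 0.137 | 0.284 | 0.462 | $\ge2/\pi$ |
|---|---|---|---|---|---|---|
| $\alpha(\tau)$ | 1 | 0.73 | 0.36 | 0.15 | 0.03 | 0 |

**Theorem 1.** *Assume H2. For all $\theta,\theta'\in\Theta$ and $N>n$,*
$$\Delta_N(\theta,\theta')\le\Omega\big(\Delta_n(\theta,\theta')\big).$$
*In addition, the following bounds hold.*

*(i) For all $\varepsilon\ge0$, $\ \Omega(\varepsilon)\le\mathbb P(\mathrm{Bin}(N,\bar c)>n)+\big(\frac{1+c}{1-c}\big)^n\varepsilon$.*

*(ii) Let $n\to\infty$ and $\varepsilon=e^{-L}$, with $\log n=o(L)$, $L=o(n)$ and $(N-n)/\sqrt{2cnL/\bar c}\to\tau\in[0,\infty)$. Then $\Omega(\varepsilon)\le\varepsilon^{\alpha(\tau)+o(1)}$.*

Part (i) addresses very small data sets. It bounds the ambiguity in the law of $n+1$ samples that survives infinitely many clients by $(1-c)^{n+1}$. Part (ii) gives our main rate.

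**Theorem 2.** *Assume H1 and H2, and let $\varepsilon_b=\sqrt{(3\mathcal E+2+2\log b)/b}$. With probability at least $1-1/b$, we have $R_N(r_{\hat\theta},\theta^\star)\le2\Omega(\varepsilon_b)$. If also H3 holds and*
$$\frac{N-n}{\sqrt{cn\log b/(1-c)}}\longrightarrow\tau\in[0,\infty),\tag{3}$$
*then $\mathbb E\,R_N(r_{\hat\theta},\theta^\star)\le b^{-\alpha(\tau)/2+o(1)}$.*

In particular, under H1–H3 the predictive law given all $n$ samples is learnt at the rate $b^{-1/2+o(1)}$, even when it is not identified.

**Optimality.** The whole curve $\alpha$ is the best possible.

**Theorem 3.** *Let $n,N$ satisfy H3 and (3) with $\tau>0$, and let $K_b\to\infty$ be arbitrary. There are models $\Theta=\{\theta_+,\theta_-\}$ with at most $K_b$ classes, satisfying H1 with $\mathcal E=1$ and H2, such that every predictor $\hat r$ built from the training data satisfies*
$$\max_{\theta^\star\in\Theta}\mathbb E\,R_N(\hat r,\theta^\star)\ge b^{-\alpha(\tau)/2-o(1)}.$$

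Hence a rate polynomial in $b$ is available for all models satisfying H1–H3 if and only if $\tau<2/\pi$. In this sense, the horizon of personalisation is
$$N^\star=n+\Big(\frac2\pi+o(1)\Big)\sqrt{\frac{c}{1-c}\,n\log b}.$$
In the hard instances, clients have slightly different noise levels. The two populations differ by an oscillating function of that level, whose effect cancels on $n$ samples and reappears on $N$.

**Binary Labels.** Without noise, padding is impossible. For binary labels, a second mechanism rules out the obstruction of Section 2.

**Theorem 4.** *Suppose that the labels are binary. Without assuming H2, for all $\theta,\theta'$ and $j\ge1$,*
$$\Delta_{n+j}\le2\cdot3^j\max\{\Delta_n^{1/7},e^{-n/5}\}.$$
*If $\Delta_n=0$, then $\Delta_{n+1}\le2^{-n/2}$. Under H1 and H3, $\mathbb E\,R_N(r_{\hat\theta},\theta^\star)\to0$ whenever $N\le n+(\log b)/20$.*

The next result shows that Theorems 2 and 4 give horizons of the right order for binary labels. A constant factor further out, the risk stays bounded away from zero.

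**Proposition 5.** *For every $c\in[0,1)$ there is $C$ with the following property. Let $b\ge C$ and*
$$N\ge n+C\big(\log b+\mathbf 1\{c>0\}\sqrt{n\log b}\big).$$
*Then there is a binary model, with all label probabilities at least $c/2$ and with $\mathcal E\le C(n+\log b)$, on which every predictor satisfies $\max_{\theta^\star}\mathbb E\,R_N(\hat r,\theta^\star)\ge(1-c)/5$.*

**Model-Free Evaluation.** The reduction also gives a form of cross-validation for sample sizes that no client has. Here neither a model nor independence between inputs and random effects is needed.

**Corollary 6.** *Let the clients be i.i.d., each with its own joint law $P$ satisfying $P(\mathrm dy\mid x)\ge c\,\nu(\mathrm dy\mid x)$, where $c\in(0,1)$ and $\nu$ are known. Suppose that each holds $n$ labelled and $N-n$ unlabelled i.i.d. samples. Let $\mathcal F$ be a finite family of $[0,1]$-valued functions of $N$ labelled samples. With probability at least $1-1/b$, all their population means can be estimated within $\Omega(2\varepsilon)$, where $\varepsilon^2=\log(2b(n+1)|\mathcal F|)/(2b)$.*

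For example, $\mathcal F$ may consist of the test losses of candidate personalisation rules trained on $N-1$ samples.

## 4 Related Works

**Personalised FL and Meta-Learning.** Guarantees for shared representations rely on a structured class of local predictors (Baxter, 2000; Tripuraneni et al., 2021; Aliakbarpour et al., 2024). Lotfi et al. (2022) stress that marginal likelihood averages over early predictions and need not reflect later ones. Our results quantify that gap for well-specified populations. Cannella et al. (2026) study length generalisation for Poisson empirical Bayes, where the length is the number of units rather than the number of samples per unit.

**Learning a Population from Small Groups.** Earlier results obtain information beyond the observed group size by restricting the population, see Table 1. Within their classes, they can reach much further than our horizon. To our knowledge, Theorems 1 and 4 are the first such bounds that are uniform over architectures, priors and input spaces.

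*Table 1: What small groups reveal about a population.*

| Work | Restriction | Conclusion |
|---|---|---|
| Yang et al. (2013) | noiseless concepts of VC dimension at most $n$ | the prior is identified |
| Vandermeulen and Scott (2019) | at most $(n+1)/2$ client types | the mixture is identified |
| Tian et al. (2017), Vinayak et al. (2019) | coins, without inputs | Wasserstein rates for the prior |
| This paper | noisy or binary labels | rates for prediction beyond $n$ |

**Extrapolation in the Sample Size.** Logarithmic gains are known for counting unseen species (Orlitsky et al., 2016). Kong and Valiant (2018) estimate the attainable accuracy of linear models from few samples. A recent preprint (arXiv:2612.50236) shows that pairwise moments determine the squared error of learners that are linear in the labels. Our padding step is in the spirit of sample amplification (Axelrod et al., 2020). On its own it gives an error of order $(N-n)/\sqrt n$, which does not decrease with $b$.

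**Techniques.** The analysis of such linear programmes through analytic functions comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017; Polyanskiy and Wu, 2019). Our extremal function is a classical outer function, or minimum-phase filter. The link between indistinguishability and polynomial approximation is developed by Bogdanov, Ishai, Viola and Williamson (2016). Theorem 4 is an average-case relative of the share-size bounds of Bogdanov, Guo and Komargodski (2016). Lemma S3 is a standard likelihood argument (Wong and Shen, 1995). Lemma S5 combines the leftover hash lemma (Impagliazzo et al., 1989) with random coding.

## 5 Conclusion

With noisy or binary labels, a well-specified population model fitted by marginal likelihood remains accurate on clients larger than any it has seen. Under label noise and H3, we found the exact worst-case exponent and the point at which it vanishes.

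Our results have several limitations. They concern near-maximisers of the objective and do not address how to compute them. The hard instances have high-dimensional random effects, and low-dimensional ones may allow a longer horizon. Just beyond $\tau=2/\pi$ we exclude polynomial rates but not consistency. The sharp constant for a fixed number of classes remains open, as does the noiseless case with a general fixed number of classes.

---

# SUPPLEMENTARY MATERIAL

**Notations and conventions.** We write $j=N-n$ and denote the imaginary unit by $\mathrm i$. Constants $C$ depend only on $c$ and may change from line to line. The affinity of two laws is $\mathcal A=\int\sqrt{\mathrm dP\,\mathrm dP'}$. It is multiplicative over products, does not decrease under Markov kernels, and satisfies $\|P-P'\|_{\rm TV}^2\le2(1-\mathcal A)$. The divergence between Bernoulli laws is denoted by $\mathrm{kl}$.

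## S1 Upper Bounds under Label Noise

### S1.1 Preliminaries

The function $\Psi$ in (2) is the restriction to $(0,\infty)$ of
$$\Psi(\zeta)=1-\frac1\pi\int_{-1}^1\frac{1-v^2}{\zeta-\mathrm iv}\,\mathrm dv,\qquad \operatorname{Re}\zeta>0.$$
This function is holomorphic. It extends continuously to the imaginary axis because $(1-v^2)_+$ is Lipschitz. Its real part is a Poisson integral:
$$\operatorname{Re}\Psi(\xi+\mathrm i\omega)=\frac1\pi\int_{\mathbb R}\frac{\xi\min(1,v^2)}{\xi^2+(\omega-v)^2}\,\mathrm dv,\qquad \operatorname{Re}\Psi(\mathrm i\omega)=\min(1,\omega^2).\tag{S1}$$
We will also use
$$|\Psi(\zeta)-1|\le\frac1{|\zeta|-1}\quad(|\zeta|>1),\qquad \operatorname{Re}\Psi(\xi+\mathrm i\omega)>\Psi(\xi)\quad(\xi>0,\ \omega\ne0).\tag{S2}$$
The second inequality holds because $(1-v^2)_+$ is a mixture of indicators of centred intervals. The Cauchy mass of each such interval is strictly largest when $\omega=0$.

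On $(0,\infty)$ we have
$$\Psi'(\xi)=\frac4\pi\Big(1-\xi\arctan\frac1\xi\Big),\qquad \Psi''(\xi)=\frac4\pi\Big(\frac\xi{1+\xi^2}-\arctan\frac1\xi\Big)<0.$$
So $\Psi$ increases from $0$ to $1$, and $\Psi'$ decreases from $4/\pi$ to $0$. For $0<\tau<2/\pi$, the supremum in (2) is attained at the unique root of $\Psi'(\xi)=2\tau$, and $0<\alpha(\tau)<1$. For $\tau\ge2/\pi$, $\alpha(\tau)=0$.

### S1.2 Main Results

**Proof of Theorem 1.** The comparison inequality is Lemma S1.

For (i), binomial inversion gives $\bar c^{\,m}a_m=\sum_{k\le m}\binom mk(-c)^{m-k}F_a(k)$. Hence $|a_m|\le((1+c)/\bar c)^n\varepsilon$ for $m\le n$. For $m>n$ we use $|a_m|\le1$.

For (ii), apply Lemma S2 with $M=\lceil\sqrt{NL}\rceil$. Then $N/n\to1$, $\lambda\to\infty$, $\kappa\to c/\bar c$ and $L/M\to0$. Put $h=\sqrt{2\bar cL/(cn)}$, which tends to $0$. For fixed $v\ne0$,
$$\lambda\kappa|1-e^{\mathrm ihv}|^2\sim2Lv^2/M\to0,\qquad\text{so that}\qquad V(hv)/L\to\min(1,v^2).$$
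Fix $\xi>0$ and take $\rho=e^{-h\xi}$. Then $h\,\Pi_\rho(hv)\to\xi/(\pi(\xi^2+v^2))$. By Fatou's lemma and (S1),
$$\liminf\frac1L\int_{-\pi}^{\pi}\Pi_\rho V\ge\Psi(\xi).$$
Also $\rho^{-j}=e^{L(2\tau\xi+o(1))}$, and the prefactor in Lemma S2 is $e^{o(L)}$. Therefore $\limsup L^{-1}\log\Omega(\varepsilon)\le2\tau\xi-\Psi(\xi)$. Optimising over $\xi$ concludes the proof. ∎

**Proof of Theorem 2.** For two laws $P,P'$ of a pair $(W,Y)$, the triangle inequality gives
$$\mathbb E_P\|P(\cdot\mid W)-P'(\cdot\mid W)\|_{\rm TV}\le\|P-P'\|_{\rm TV}+\|P_W-P'_W\|_{\rm TV}.$$
Since $\Delta_k$ is non-decreasing in $k$, it follows that
$$R_N(r_\theta,\theta^\star)\le2\Delta_N(\theta,\theta^\star).\tag{S3}$$
The first claim now follows from Lemma S3 and Theorem 1. Under H3, $L=\log(1/\varepsilon_b)\sim\frac12\log b$, so (3) is the scaling of Theorem 1(ii). Thus $\mathbb ER_N\le2\Omega(\varepsilon_b)+1/b\le b^{-\alpha(\tau)/2+o(1)}$. ∎

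**Proof of Corollary 6.** Fix $\Phi\in\mathcal F$. For each $k\le n$, a client keeps its first $k$ labels and draws the other $N-k$ from $\nu$. It permutes the samples uniformly at random and evaluates $\Phi$. Let $\hat F(k)$ be the average of these values over clients.

Decompose each client's label law as $c\nu+\bar c\tilde p$. As in Lemma S1, this gives $a\in[0,1]^{N+1}$ such that $\mathbb E\hat F(k)=F_a(k)$ and the target equals $F_a(N)$. By Hoeffding's inequality, with probability at least $1-1/b$, we have $|\hat F(k)-F_a(k)|\le\varepsilon$ for all $k\le n$ and all $\Phi$.

The server finds any $a'\in[0,1]^{N+1}$ with $\max_{k\le n}|\hat F(k)-F_{a'}(k)|\le\varepsilon$, and returns $F_{a'}(N)$. The claim follows by applying (1) to $a-a'$. ∎

### S1.3 Supporting Lemmata

**Lemma S1.** *Under H2, $\Delta_N\le\Omega(\Delta_n)$.*

*Proof.* Write $p(\cdot\mid x,\phi,z)=c\,\nu(\cdot\mid x)+\bar c\,\tilde p(\cdot\mid x,\phi,z)$, where $\tilde p$ is a probability density. Let $\tilde Q_\theta^m$ be the law of $N$ samples in which a uniformly chosen set of $m$ labels is drawn from $\tilde p$ and the others from $\nu$. Define $Q_\theta^k$ in the same way, with $k$ labels drawn from $p$. Then
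$$Q_\theta^k=\sum_{m}\binom km\bar c^{\,m}c^{k-m}\tilde Q_\theta^m,\qquad Q_\theta^N=P_\theta^N.$$
For an event $E$, put $a_m=\tilde Q_\theta^m(E)-\tilde Q_{\theta'}^m(E)\in[-1,1]$. Then $F_a(k)=Q_\theta^k(E)-Q_{\theta'}^k(E)$.

The law $Q_\theta^k$ is obtained from $P_\theta^k$ by drawing the remaining inputs from their conditional law given the first $k$ inputs, labelling them with $\nu$, and permuting. This uses the independence of $z$ and the inputs. The kernel does not depend on $\theta$, so $|F_a(k)|\le\Delta_k\le\Delta_n$ for $k\le n$. Hence $|P_\theta^N(E)-P_{\theta'}^N(E)|=|F_a(N)|\le\Omega(\Delta_n)$. ∎

**Lemma S2.** *Let $L>0$ and $M\in\{1,\dots,N\}$. Set $\lambda=N/M$, $\kappa=(\bar c/c+1/\lambda)^{-1}$ and*
$$V(\omega)=\min\Big\{L,\ \frac M2\log\big(1+\lambda\kappa|1-e^{\mathrm i\omega}|^2\big)\Big\},\qquad \Pi_\rho(\omega)=\frac{1-\rho^2}{2\pi|1-\rho e^{\mathrm i\omega}|^2}.$$
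*Then, for every $\rho\in(0,1)$,*
$$\Omega(e^{-L})\le6N^2(N+2)\,\rho^{-j}\exp\Big(-\int_{-\pi}^\pi\Pi_\rho V\Big).$$

*Proof.* Let $a$ be feasible in (1). Let $\chi$ be the negative binomial law with generating function $(1+\lambda(1-w))^{-M}$. Since $M$ is a mode of $\mathrm{Bin}(M+N,M/(M+N))$,
$$\chi(N)=\frac M{M+N}\,\mathbb P\Big(\mathrm{Bin}\Big(M+N,\frac M{M+N}\Big)=M\Big)\ge\frac1{6N^2}.$$

Let $A(s)=\sum_ma_ms^{-m}$, and let $\mathrm ds$ be the uniform probability measure on the unit circle. Then $|A|\le N+1$ on the circle, and $F_a(k)=\int A(s)(c+\bar cs)^k\,\mathrm ds$. Writing $\zeta=c+\bar cs$, we obtain for $|w|\le1$
$$G(w):=\sum_{k\ge0}\chi(k)F_a(k)w^k=\int A(s)\big(1+\lambda(1-\zeta w)\big)^{-M}\mathrm ds.$$

Now take $|w|=1$. Since $1-|\zeta|^2=(c/\bar c)|1-\zeta|^2$,
$$|1+\lambda(1-\zeta w)|^2=1+\lambda\frac c{\bar c}|1-\zeta|^2+\lambda(1+\lambda)|\zeta-\bar w|^2\ge1+\lambda\kappa|1-w|^2.$$
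The last step uses $|1-w|\le|1-\zeta|+|\zeta-\bar w|$ and the Cauchy–Schwarz inequality.

The terms of $G$ with $k\le n$ contribute at most $e^{-L}$ in total. Therefore $G_+(w)=\sum_{k>n}\chi(k)F_a(k)w^{k-n}$ satisfies
$$|G_+(e^{\mathrm i\omega})|\le(N+2)e^{-V(\omega)}.$$
The function $G_+$ is holomorphic in the unit disc and continuous on its closure. By subharmonicity of $\log|G_+|$,
$$\log|G_+(\rho e^{\mathrm i\omega})|\le\log(N+2)-(\Pi_\rho*V)(\omega)\le\log(N+2)-\int\Pi_\rho V.$$
For the second inequality, note that the superlevel sets of $\Pi_\rho$ and of $L-V$ are arcs centred at $0$. Two arcs overlap most when they are concentric.

The coefficient of $w^j$ in $G_+$ is $\chi(N)F_a(N)$. Cauchy's estimate on $|w|=\rho$ concludes the proof. ∎

**Lemma S3.** *Under H1, $\Delta_n(\hat\theta,\theta^\star)\le\varepsilon_b$ with probability at least $1-1/b$.*

*Proof.* Put $s=\varepsilon_b^2/2$. Call $\theta$ bad if the affinity of $P_\theta^n$ and $P_{\theta^\star}^n$ is at most $1-s$. If a function $u$ from H1 dominates a bad $p_\theta$, then
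$$\mathbb E\sqrt{u/p_{\theta^\star}}\le1-s+\mathbb E_x\int\sqrt{(u-p_\theta)p_{\theta^\star}}\le1-s+1/b.$$
If $\hat\theta$ is bad, then $\prod_i(u/p_{\theta^\star})(\mathrm D_n^{(i)})\ge e^{-\mathcal E}$ for one such $u$. By Markov's inequality and a union bound, this has probability at most $e^{3\mathcal E/2+1-bs}=1/b$. Otherwise $\Delta_n(\hat\theta,\theta^\star)\le\sqrt{2s}=\varepsilon_b$. ∎

## S2 Optimality of the Exponent

### S2.1 Preliminaries

Put $L=\frac12\log b$ and $J=\sqrt{2cnL/\bar c}$. Then $j/J\to\tau$, $L=o(J)$ and $J=o(n)$. We call a quantity *negligible* if it is $O(e^{-C'L})$ for every fixed $C'$. Set
$$M=\sqrt{nL},\qquad \eta=(L/n)^{1/8},\qquad t=\lfloor n(\bar c-\eta)\rfloor,\qquad c_0=1-t/n.$$
Thus $c_0\ge c+\eta$, $c_0\to c$ and $M\eta^2/L\to\infty$.

A client's noise level will be
$$U\sim\mathrm{Beta}\big(Mc_0+1,\ M(1-c_0)+1\big).$$
Its density is $e^{-M\,\mathrm{kl}(c_0,u)}$ divided by a normalising constant lying in $[1/(CM),1]$. By Pinsker's inequality,
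$$\mathbb P\big(U\notin[c,1-\bar c/2]\big)\ \text{is negligible}.\tag{S4}$$
Given $U$, let $S_k\sim\mathrm{Bin}(k,1-U)$. This will be the number of correct labels among $k$ samples.

For a prime $K$ and an integer $T\ge1$, define
$$\varrho(k,m)=K^{T-k}\binom km(K-1)^{k-m}.$$

### S2.2 Main Result

**Proof of Theorem 3.** It is enough to treat $0<\tau<2/\pi$. Indeed, $R_N$ is non-decreasing in $N$ and $\alpha(\tau)\to0$ as $\tau\uparrow2/\pi$, so a diagonal argument covers larger $\tau$.

*Step 1: parameters.* Let $K\to\infty$ be the largest prime not exceeding $K_b$. Let $T$ be the least integer with $\varrho(n,t)\ge e^{8L}$. Then $\varrho(n,t)\le Ke^{8L}$ and $K^{-T}\le e^{-8L}$. We have
$$\frac{\varrho(k,m+1)}{\varrho(k,m)}=\frac{k-m}{(m+1)(K-1)},\qquad \frac{\varrho(N,t)}{\varrho(n,t)}\le\prod_{i=1}^j\frac{n+i}{n+i-t}\le c^{-j}.$$
The first identity shows that
$$\varrho(n,m)\ge e^{8L}\qquad\text{for } n/K\le m\le t.\tag{S5}$$
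Take $d=\lceil J/\sqrt{\log K}\rceil+1=o(J)$. Then
$$\varrho(N,t+d)\le Ke^{8L}c^{-j}(C/K)^d\le\exp\big(-\tfrac12J\sqrt{\log K}+O(J)\big),\tag{S6}$$
which is negligible. Let $f$ be given by Lemma S4 for this $d$.

*Step 2: the two populations.* Inputs are uniform pairs $x=(x^+,x^-)\in\mathbb F_K^T\times\mathbb F_K^T$. The random effect is $z=(U,\sigma,w)$. Here $w$ is uniform on $\mathbb F_K^T$ and independent of $(U,\sigma)$. The sign $\sigma\in\{+1,-1\}$ satisfies
$$\mathbb E[\sigma\mid U]=\pm f(U)\quad\text{under }\theta_\pm.$$
The label is $\langle w,x^\sigma\rangle$ with probability $1-U$. Otherwise it is uniform among the other $K-1$ values.

Clipping the noise level to $[c,1-\bar c/2]$ makes H2 hold with uniform $\nu$, for large $b$. By (S4), clipping changes the law of a client, and of all $b=e^{2L}$ clients, by a negligible amount. We may therefore carry out Steps 3 and 4 without it.

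*Step 3: the training data do not separate the populations.* Given $(S_n,\sigma)$, the law of $\mathrm D_n$ is the same under $\theta_+$ and $\theta_-$. If $n/K\le S_n<t$, this law is within $e^{-4L}$ of uniform, by (S5) and Lemma S5(i). The event $S_n<n/K$ has negligible probability, by (S4) and Hoeffding's inequality.

Up to an error $o(1/b)$ in total variation, $\mathrm D_n$ is thus the image of $(S_n,\sigma\mathbf 1\{S_n\ge t\})$ under a common kernel. By (S8), the affinity of the two laws of this pair is
$$\mathbb E\sqrt{1-\mathbf 1\{S_n\ge t\}\,\mathbb E[f(U)\mid S_n]^2}\ge1-\frac1{16b}.$$
The two laws of the training data are therefore within $\sqrt{1/8}+o(1)\le1/2$ in total variation.

*Step 4: the laws of $N$ samples differ.* Let $E$ be the event that some $w'\ne0$ satisfies $y_i=\langle w',x_i^+\rangle$ for exactly $t+d$ indices $i\le N$.

If $\sigma=-1$, the labels are independent of the $x_i^+$. By Lemma S5(ii), $E$ then has probability at most $\varrho(N,t+d)$. If $\sigma=+1$, the same lemma applied to $w'-w$ bounds the probability that some $w'\ne w$ is a witness. The vector $w$ itself is a witness exactly when $S_N=t+d$ and $w\ne0$. Under either population, therefore,
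$$\big|\mathbb P(E)-\mathbb P(\sigma=+1,\ S_N=t+d)\big|\le\varrho(N,t+d)+K^{-T}.$$
Subtracting, and using (S6) and (S9), gives
$$\Delta_N(\theta_+,\theta_-)\ge\big|\mathbb E[f(U)\mathbf 1\{S_N=t+d\}]\big|-O(e^{-8L})\ge e^{-L(\alpha(\tau)+o(1))}.\tag{S7}$$

*Step 5: from laws to predictions.* A family $r$ defines a law $P_r^N$, by drawing uniform inputs and labelling them sequentially with $r_0,r_1,\dots$. Coupling this process with a true client until their first disagreement gives $\|P_r^N-P_\theta^N\|_{\rm TV}\le NR_N(r,\theta)$. Hence every $r$ satisfies
$$R_N(r,\theta_+)+R_N(r,\theta_-)\ge\Delta_N(\theta_+,\theta_-)/N.$$
Integrate this against the minimum of the two training laws, which has mass at least $1/2$ by Step 3. We get $\max_\pm\mathbb ER_N(\hat r,\theta_\pm)\ge\Delta_N/(4N)$. Since $\log N=o(L)$, (S7) concludes the proof. ∎

### S2.3 Supporting Lemmata

**Lemma S4.** *Let $0<\tau<2/\pi$, and let $d=o(J)$ be a non-negative integer. There is $f:(0,1)\to[-1,1]$ such that*
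$$|\mathbb E[f(U)\mid S_n=m]|\le e^{-L}/4\qquad\text{for all } t\le m\le n,\tag{S8}$$
$$|\mathbb E[f(U)\mathbf 1\{S_N=t+d\}]|\ge e^{-L(\alpha(\tau)+o(1))}.\tag{S9}$$

*Proof. Step 1: posterior moments.* For $\operatorname{Re}s\ge0$, let $\mu_{k,m}(s)=\mathbb E[U^s\mid S_k=m]$, and write $\mu=\mu_{n,t}$. Put $A=(M+n)c_0+1$ and $B=M+n+2$. By conjugacy,
$$\mu_{k,m}(s)=\frac{\Gamma(A'+s)\Gamma(B')}{\Gamma(A')\Gamma(B'+s)},\qquad A'=A+(k-n)-(m-t),\quad B'=B+k-n.$$
Note that $1/A-1/B\sim\bar c/(cn)=2L/J^2$. We need three consequences of this formula.

First, for $t\le m\le n$ and $\operatorname{Re}s\ge0$,
$$\Big|\frac{\mu_{n,m}(s)}{\mu(s)}\Big|=\prod_{i=1}^{m-t}\Big|1+\frac s{A-i}\Big|^{-1}\le1.\tag{S10}$$

Second, uniformly for $\zeta$ in bounded subsets of the closed right half-plane,
$$\log\frac{\mu_{N,t+d}(J\zeta)}{\mu(J\zeta)}=\sum_{i=0}^{j-d-1}\log\Big(1+\frac{J\zeta}{A+i}\Big)-\sum_{i=0}^{j-1}\log\Big(1+\frac{J\zeta}{B+i}\Big)=2L\tau\zeta+o(L).\tag{S11}$$
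Indeed, the middle expression equals $J\zeta j(1/A-1/B)+O(Jd/n+J^3/n^2)$, and both error terms are $o(L)$.

Third, recall that $|\Gamma(A+\mathrm iv)/\Gamma(A)|^{-2}=\prod_{i\ge0}(1+v^2/(A+i)^2)$. For real $\omega$, this gives
$$-\log|\mu(\mathrm iJ\omega)|\le\frac{J^2\omega^2}2\sum_{i\ge0}\Big[\frac1{(A+i)^2}-\frac1{(B+i)^2}\Big]=(1+o(1))L\omega^2.\tag{S12}$$

*Step 2: construction.* Define
$$f_0(u)=\int_{-1}^1e^{-L\Psi(\mathrm i\omega)}\,\frac{u^{\mathrm iJ\omega}}{\mu(\mathrm iJ\omega)}\,\mathrm d\omega.$$
This function is real by conjugate symmetry. By (S1) and (S12), $\sup|f_0|\le e^{o(L)}$. Fubini's theorem gives
$$\mathbb E[f_0(U)\mid S_k=m]=\frac1{\mathrm i}\int_{-\mathrm i}^{\mathrm i}e^{-L\Psi(\zeta)}\,\frac{\mu_{k,m}(J\zeta)}{\mu(J\zeta)}\,\mathrm d\zeta.\tag{S13}$$
The integrand is holomorphic in the right half-plane and continuous on its closure, so the path may be deformed there.

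*Step 3: cancellation on $n$ samples.* Let $k=n$ and $m\ge t$. Replace the segment in (S13) by the rest of the boundary of the right half-disc of radius $L+1$. On this path $\operatorname{Re}\Psi\ge1-1/L$, by (S1) and (S2). Together with (S10), this yields
$$|\mathbb E[f_0(U)\mid S_n=m]|\le CLe^{-L}.\tag{S14}$$

*Step 4: a saddle point on $N$ samples.* For $k=N$ and $m=t+d$, write the integrand of (S13) as $e^{Lg_b(\zeta)}$. By (S11), $g_b$ converges to $g(\zeta)=2\tau\zeta-\Psi(\zeta)$, uniformly on bounded subsets of the closed half-plane.

Let $\xi>0$ solve $\Psi'(\xi)=2\tau$. Then $g'(\xi)=0$, $g''(\xi)>0$ and $g(\xi)=-\alpha(\tau)>-1$. The functions $g_b$ are holomorphic and real on the positive axis. They therefore have real critical points $\xi_b\to\xi$.

Fix $R>1$ with $1/(R-1)<1-\Psi(\xi)$. Deform the path into the polygonal line with vertices
$$-\mathrm i,\quad-\mathrm iR,\quad\xi_b-\mathrm iR,\quad\xi_b+\mathrm iR,\quad\mathrm iR,\quad\mathrm i.$$
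On the two pieces along the imaginary axis, $\operatorname{Re}g=-1$. On the horizontal pieces, $\operatorname{Re}g\le2\tau\xi_b-1+1/(R-1)$. Both bounds stay below $g(\xi)$ by a fixed margin. These four pieces are thus exponentially smaller than $e^{Lg(\xi)}$.

On the remaining piece, there is $\delta>0$ such that, for large $b$,
$$\operatorname{Re}g_b(\xi_b+\mathrm i\omega)\le g_b(\xi_b)-\delta\omega^2\qquad(|\omega|\le R).$$
Near $\omega=0$ this follows from Taylor's formula, since the derivatives of $g_b$ converge. Away from $0$ it follows from (S2) and uniform convergence. Substituting $\omega=v/\sqrt L$ and using dominated convergence, we obtain
$$\mathbb E[f_0(U)\mid S_N=t+d]\sim\sqrt{\frac{2\pi}{Lg''(\xi)}}\;e^{Lg_b(\xi_b)}=e^{-L(\alpha(\tau)+o(1))}.\tag{S15}$$

*Step 5: conclusion.* Consider the values $u$ within $1/N$ of $1-(t+d)/N$. For these, $\mathbb P(S_N=t+d\mid U=u)\ge1/(CN)$. Also $|u-c_0|=O(J/n)$, so the density of $U$ at $u$ is at least $e^{-O(MJ^2/n^2)}=e^{-o(L)}$. Hence $\mathbb P(S_N=t+d)\ge e^{-o(L)}$.

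Take $f=f_0/\max\{\sup|f_0|,4CL\}$, with $C$ as in (S14). The denominator is $e^{o(L)}$, so (S14) gives (S8) and (S15) gives (S9). ∎

**Lemma S5.** *Let $X\in\mathbb F_K^{k\times T}$ be uniform, and let $e\in\mathbb F_K^k$ be independent of $X$.*

*(i) Suppose that $e$ is uniform among the vectors with exactly $m$ zeros, and that $w\in\mathbb F_K^T$ is uniform and independent of $(X,e)$. Then $(X,Xw+e)$ is within $\varrho(k,m)^{-1/2}$ of uniform in total variation.*

*(ii) For any law of $e$, the probability that $e-Xw'$ has exactly $m$ zeros for some $w'\ne0$ is at most $\varrho(k,m)$.*

*Proof.* There are $W=\binom km(K-1)^{k-m}$ vectors with exactly $m$ zeros. For $w'\ne0$ the vector $Xw'$ is uniform, so (ii) is a union bound.

For (i), let $(w',e')$ be an independent copy of $(w,e)$. Splitting according to whether $w=w'$ gives
$$\mathbb P(Xw+e=Xw'+e')\le K^{-T}/W+K^{-k}.$$
The $\chi^2$ divergence from the uniform law is thus at most $K^{k-T}/W=1/\varrho(k,m)$. The Cauchy–Schwarz inequality concludes the proof. ∎

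## S3 Application to Binary Labels

### S3.1 Upper Bound

**Proof of Theorem 4.** Take labels in $\{-1,1\}$. Fix an integer $0\le\ell\le n$ and put $R=\ell+j$.

*Step 1: an inequality for signed mixtures.* Fix the input law $q$. Let $s$ be a finite signed measure, of total variation mass $|s|$, on an index $z$ of regression functions $g_z$ with values in $[-1,1]$. Define
$$\|s\|_k=\mathbb E_x\sum_{y\in\{-1,1\}^k}\Big|\int\prod_{i=1}^k\frac{1+y_ig_z(x_i)}2\,s(\mathrm dz)\Big|,\qquad I_m=\int\prod_{i=1}^mg_z(x_i)\,s(\mathrm dz).$$
With $\gamma=\langle g_z,g_{z'}\rangle_{L^2(q)}\in[-1,1]$, we have $\mathbb E_xI_m^2=\iint\gamma^m\,\mathrm ds\,\mathrm ds$. For $m\le\ell$, this quantity is at most $|s|\,\mathbb E_x|I_m|\le|s|\,\|s\|_\ell$. The Cauchy–Schwarz inequality and Parseval's identity on $\{-1,1\}^R$ give
$$\|s\|_R^2\le\sum_m\binom Rm\mathbb E_xI_m^2=\iint(1+\gamma)^R\,\mathrm ds\,\mathrm ds.$$

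Now expand in Chebyshev polynomials:
$$(1+\gamma)^R=2^{-R}\sum_{|k|\le R}\binom{2R}{R+k}T_{|k|}(\gamma).$$
On $[-1,1]$, the terms with $|k|>\ell$ sum to at most $B_0=2^{1-R}\sum_{i<j}\binom{2R}i$ in absolute value. The monomial coefficients of $T_k$ have $\ell^1$ norm at most $(1+\sqrt2)^k$. The terms with $|k|\le\ell$ therefore form a polynomial of degree at most $\ell$ whose coefficients have $\ell^1$ norm at most $A_0=2(1+\sqrt2)^R$. Hence
$$\|s\|_R^2\le|s|\,\big(A_0\|s\|_\ell+B_0|s|\big).\tag{S16}$$

*Step 2: conditioning.* Place the two priors on disjoint copies of the latent space, and let $s$ be their difference, so that $|s|=2$. For the first $n-\ell$ samples $\mathrm D$, let $s_{\mathrm D}$ be $s$ multiplied by the likelihood of $\mathrm D$. Let $\int_{\mathrm D}$ denote summation over the labels of $\mathrm D$ and expectation over its inputs and over $q$. Then
$$\int_{\mathrm D}|s_{\mathrm D}|=2,\qquad\int_{\mathrm D}\|s_{\mathrm D}\|_\ell=2\Delta_n,\qquad\int_{\mathrm D}\|s_{\mathrm D}\|_R=2\Delta_{n+j}.$$
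Applying (S16) to $s_{\mathrm D}$, followed by the Cauchy–Schwarz inequality, gives
$$\Delta_{n+j}^2\le A_0\Delta_n+B_0.$$

*Step 3: choice of $\ell$.* If $\Delta_n=0$ and $j=1$, take $\ell=n$. Then $B_0=2^{-n}$, as claimed.

In general, take $\ell=\min\{n,\lfloor\log_4(1/\Delta_n)\rfloor\}$, so that $\Delta_n\le4^{-\ell}$. Since $\sum_{i<j}\binom{2R}i\le8^{j-1}(9/8)^{2R}$, we get
$$\Delta_{n+j}^2\le\Big(2\,(5/2)^j+\tfrac14(16/3)^j\Big)(2/3)^\ell\le9^j(2/3)^\ell.$$
The stated inequality follows from $(2/3)^{\ell/2}\le2\max\{\Delta_n^{1/7},e^{-n/5}\}$.

Finally, under H1 and H3, Lemma S3 and (S3) give $\mathbb ER_N\le3^jb^{-1/14+o(1)}$. This tends to $0$ for $j\le(\log b)/20$, because $(\log3)/20<1/14$. ∎

### S3.2 Lower Bound

**Proof of Proposition 5.** Let $H<1$ be the binary entropy of $c/2$, in bits. If $c>0$, let $\mathcal M_k$ be the set of $m\in\{0,\dots,k\}$ with $|m-k(1-c/2)|\le\sqrt{k\log b}$. If $c=0$, let $\mathcal M_k=\{k\}$. By Hoeffding's inequality, a $\mathrm{Bin}(k,1-c/2)$ variable lies in $\mathcal M_k$ with probability at least $1-2b^{-2}$.

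Put $\lambda_k=C_1\mathbf 1\{c>0\}\sqrt{k\log b}$. For $C_1$ large enough, the entropy bounds on binomial coefficients give
$$\min_{m\in\mathcal M_k}\binom km\ge2^{kH-\lambda_k},\qquad\sum_{m\in\mathcal M_k}\binom km\le2^{kH+\lambda_k}.$$
Set
$$T=\lceil n(1-H)+\lambda_n+4\log_2b\rceil,\qquad k=n+\lceil C_2(\lambda_n+\log b)\rceil,\qquad Q=\lceil20k/(1-c)\rceil.$$
Since $\lambda_k\le\lambda_n+C_1\sqrt{(k-n)\log b}$, we can choose $C_2$ so that $2^{T-k(1-H)+\lambda_k}\le b^{-2}$. For $C$ large enough in the statement, $k<N$.

Inputs are uniform pairs $(v,i)\in\mathbb F_2^T\times\{1,\dots,Q\}$. The random effect $w$ is uniform on $\mathbb F_2^T$, and the shared parameter is $\phi\in\mathbb F_2^Q$. The label is $\langle w,v\rangle+\phi_i$, flipped with probability $c/2$. Then H1 holds with $\mathcal E=Q\le C(n+\log b)$.

*The oracle succeeds.* Knowing $\phi$ and $k$ samples, it looks for a vector $w'$ whose number of agreements with the labels lies in $\mathcal M_k$. By Lemma S5(ii), $w$ is the only such vector, except with probability at most $3b^{-2}$. The Bayes error on the next label is thus at most $c/2+3b^{-2}$.

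*Every learner fails.* We have $\varrho(n,m)\ge b^4$ for $m\in\mathcal M_n$. By Lemma S5(i), the training data are within $3/b$ of uniform, for every $\phi$. Draw $\phi$ uniformly, and replace the training data by independent uniform data. With probability at least $1-k/Q$, the index of the next input does not occur among the client's $k$ samples. On this event, its label is a fair coin independent of everything observed. Averaged over $\phi$, every classifier therefore has error at least $1/2-k/(2Q)-3/b$.

The classifier that outputs the more likely label under $\hat r_k$ exceeds the Bayes error by at most $2R_N$. Consequently,
$$\max_\phi\mathbb ER_N\ge\frac{1-c}4-\frac{1-c}{80}-\frac3b\ge\frac{1-c}5$$
as soon as $b\ge80/(1-c)$. ∎
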